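# Counting Local Maxima of Adversarial Attacks on Deep ReLU Networks: A Bistable-Neuron Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial attacks on deep neural networks (DNNs) solve a non-concave maximization problem. Madry et al. (2018) observed that this problem has many well-separated local maxima of nearly equal value, and conjectured that no first-order adversary finds significantly better ones than projected gradient descent (PGD). This paper determines the landscape for random ReLU networks of any fixed depth, with widths proportional to the input dimension, under small $\ell_2$ and $\ell_\infty$ perturbations. We prove that there are $2^{(1+o(1))N}$ local maxima and that the worst falls short of the best by a fraction $(1+o(1))\tau$, with $N$ and $\tau$ in closed form. Both quantities come from ***bistable neurons***, which the attack itself can hold in either state. We further prove that PGD started at the clean input loses at least a quarter of this gap, for any step sizes and any polynomial number of steps. A different attack with a constant number of gradient queries loses an arbitrarily small part of it.

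## 1 Introduction

The robustness of a DNN is measured by maximizing its loss over small perturbations of the input. Adversarial training solves the same problem at every step. The problem is NP-hard in the worst case (Katz et al., 2017), and in practice it is handled by PGD. The standard justification is an experiment of Madry et al. (2018, Section 3.1), who found many local maxima, far from each other, with nearly the same loss. On this basis they conjectured that an adversary using only gradients cannot find significantly better local maxima than PGD.

Existing theory does not describe this landscape, even at random initialization. Deng et al. (2020) study it for two-layer softplus networks under $\ell_2$ perturbations, and find a *unique* local maximum at small radius. Work on random ReLU networks shows that they are nearly linear around an input (Bubeck et al., 2021; Bartlett et al., 2021; Montanari & Wu, 2023). The local maxima, however, are created by the error term of that approximation. This leaves the question: *How many local maxima does the attack problem have, how much do their values differ, and does PGD find the best one?*

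We answer it for random deep ReLU networks. Let $d$ be the input dimension, $n_1,\dots,n_L$ the hidden widths, and $\rho$ the perturbation size relative to the input. Put $\kappa=1$ for $\ell_2$ attacks and $\kappa=\sqrt{2/\pi}$ for $\ell_\infty$ attacks, and define

$$N_l:=\frac{\kappa\rho\sqrt{d\,n_l}}{\sqrt2\,\pi},\qquad N:=\sum_{l=1}^L N_l,\qquad \tau:=\sum_{l=1}^L\frac{N_l}{n_l}.\tag{1}$$

There are $2^{(1+o(1))N}$ local maxima, and their values fill a band of relative width $(1+o(1))\tau$. At $\rho\asymp d^{-1/2}$, where labels start to flip, this means $e^{\Theta(\sqrt d)}$ local maxima whose values agree up to a factor $1-\Theta(d^{-1/2})$.

The mechanism is a feedback loop. Switching a neuron on changes the input gradient. This moves the best perturbation, which in turn moves the pre-activation of the same neuron. For about $N_l$ neurons in layer $l$, both states sustain themselves.

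The main difficulty is to turn this picture into *exact* local maxima. The barrier around each one is the contribution of a single neuron, which is far smaller than our uniform error bounds. We overcome this by replacing the bistable neurons with linear units. Linear units can be rotated among themselves without changing the network function, and this symmetry converts an average error bound into a bound for every neuron.

Our contributions are the following.

1. We determine the number of local maxima, the distribution of their values, and their distances.
2. We prove that PGD from the clean input misses the optimum by a fraction at least $(1/4-o(1))\tau$.
3. We give an attack that misses it by at most $\varepsilon\tau$, using a number of gradients that depends on $\varepsilon$ but not on $d$.

## 2 Related Works

**The inner maximization problem.** Convergence results for adversarial training treat the attack as a black box (Gao et al., 2019; Zhang et al., 2020). The closest work to ours is Deng et al. (2020). They prove that PGD reaches a local maximum on random two-layer softplus networks of width $\Omega(d^{5/2})$. Their analysis does not cover depth, ReLU, $\ell_\infty$ perturbations, or the count of local maxima when there is more than one. PGD is known to fail under masked gradients (Athalye et al., 2018) and when several target classes compete (Gowal et al., 2019). Neither effect is present here.

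**Input gradients of random networks.** Daniely & Shacham (2020), Bubeck et al. (2021), Bartlett et al. (2021) and Montanari & Wu (2023) prove that gradient attacks flip the output of random networks. Like Montanari & Wu, we use Gaussian conditioning (Bolthausen, 2014) to analyze the one-step attack. Fu & Wang (2024) describe gradient attacks through the kernel formed by input Jacobians, and show for smooth activations that it tends to a multiple of the identity in every layer. Lemma A.1(b) is a finite-width ReLU version that holds uniformly over sparse sets of neurons. We also use the sign symmetrization of Hanin & Nica (2020).

**Counting local optima.** For smooth Gaussian fields, local optima are counted with the Kac–Rice formula and moment methods (Auffinger et al., 2013; Subag, 2017). Our objective is piecewise linear and not Gaussian, and we count directly. Independent bistable units form the hysteresis model of Preisach (1935). The feedback on a neuron is a reaction term in the sense of Thouless et al. (1977).

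## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For index sets $S$ and $P$, $z_S$ is a subvector, $J_S$ is a set of rows, and $J_{SP}$ is a submatrix. Products of vectors are entrywise. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log d$. Asymptotic statements about random quantities hold with probability tending to one as $d\to\infty$.

**Network.** Let $\sigma(t)=\max(t,0)$ and

$$h^1(x)=W^1x,\qquad h^{l+1}(x)=W^{l+1}\sigma(h^l(x)),\qquad f(x)=\langle a,\sigma(h^L(x))\rangle .$$

All weights are independent centered Gaussians. The entries of $W^1\in\mathbb R^{n_1\times d}$ have variance $1/d$, and those of $W^{l+1}\in\mathbb R^{n_{l+1}\times n_l}$ have variance $2/n_l$. We put $\beta_l^2:=2d/n_l$ and give the entries of $a$ variance $\beta_L^2$. The scale of $a$ is only a normalization.

**Attack problem.** Fix an input $x$ with $\|x\|=\sqrt d$. The attack maximizes

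$$F(v):=\frac{f(x+\rho v)-f(x)}{\rho}\quad\text{over}\quad \mathcal V:=\begin{cases}\{v:\|v\|\le\sqrt d\}&(\ell_2),\\ [-1,1]^d&(\ell_\infty).\end{cases}$$

Any strictly increasing function of $f$ has the same local maxima. Since $-f$ has the same law as $f$, our results cover the logistic loss with either label.

Let $F^*=\max_{\mathcal V}F$ and $\|q\|_*=\max_{v\in\mathcal V}\langle q,v\rangle$. The latter maximum is attained at $\operatorname{dir}(q):=\sqrt d\,q/\|q\|$ for $\ell_2$, and at $\operatorname{dir}(q):=\operatorname{sign}(q)$ for $\ell_\infty$.

Let $\mathcal M$ be the set of local maxima of $F$ on $\mathcal V$. When counting, we identify two of them if every hidden pre-activation has the same sign, in $\{-,0,+\}$, at both. The points with a given sign pattern form a convex set on which $F$ is affine. Identified maxima therefore have equal values and are joined by a flat segment.

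**PGD.** Given deterministic step sizes $\eta_k>0$, PGD from the clean input is

$$v_0=0,\qquad v_{k+1}=\Pi_{\mathcal V}\big(v_k+\eta_k\operatorname{dir}(\nabla F(v_k))\big),\tag{2}$$

where $\Pi_{\mathcal V}$ is the Euclidean projection. Gradients are computed by backpropagation with $\sigma'(0)=0$.

## 4 The Attack Landscape of Deep ReLU Networks

### 4.1 Bistable Neurons

We stack the hidden neurons of all layers and index them by $j$. At the clean input we define:

- the pre-activations $h$ and the gates $D=\mathbf 1[h>0]$;
- the Jacobian $J$ of the pre-activations with respect to the input;
- the strictly block-triangular matrix $K$ with blocks $K^{l,k}=W^lD^{l-1}\cdots D^{k+1}W^{k+1}$ for $k<l$, where $D^l$ acts as a diagonal matrix;
- the backpropagated weights $b$, given by $b^L=a$ and $b^l=(W^{l+1})^\top D^{l+1}b^{l+1}$;
- the gradient $g=\nabla f(x)$ and the one-step attack $\bar v=\operatorname{dir}(g)$.

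Let $y=y(v)$ be the pre-activations at $x+\rho v$ divided by $\rho$, and let $\psi=\sigma(y)-Dy$. Unrolling $y^{l+1}=W^{l+1}(D^ly^l+\psi^l)$ gives the exact identities

$$y=h/\rho+Jv+K\psi,\qquad F(v)=\langle g,v\rangle+\langle b,\psi\rangle.\tag{3}$$

Suppose a few gates change from $D$ to $\theta$. The gradient then changes by about $J^\top(b(\theta-D))$. The kernel $JJ^\top$ is close to the identity on sparse sets, so each neuron mainly feels its own change. We will prove that every local maximum approximately satisfies

$$y_j=c_j+\kappa b_j\theta_j,\qquad\text{where}\quad c:=h/\rho+\zeta,\quad \zeta:=J\bar v-\kappa Db.\tag{4}$$

The off state $\theta_j=0$ is consistent with Eq. (4) when $c_j<0$. The on state $\theta_j=1$ is consistent when $c_j+\kappa b_j>0$. We call neuron $j$ ***bistable*** if both hold, and write

$$\mathcal B:=\{j:-\kappa b_j<c_j<0\},\qquad \Delta_j:=b_j\,|c_j+\kappa b_j/2|\quad(j\in\mathcal B).$$

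The number $\Delta_j$ will be the difference in value between the two states.

### 4.2 Number, Values and Distances of Local Maxima

Our results rely on two assumptions.

**Assumption 1.** The depth $L\ge1$ is fixed, and each ratio $n_l/d$ has a limit in $(0,\infty)$.

**Assumption 2.** The radius satisfies $\liminf\rho\sqrt d>0$, and $\rho\log^kd\to0$ for every $k$.

Assumption 2 includes $\rho=d^{-s}$ for all $0<s\le1/2$. Its lower end is the scale at which the attack can change the sign of $f$.

**Theorem 1 (Attack landscape).** *Under Assumptions 1 and 2, for both $\ell_2$ and $\ell_\infty$ attacks, $F^*=(\kappa+o(1))d$ and the following hold with $N,\tau$ as in Eq. (1).*

1. *The number of local maxima is $|\mathcal M|=2^{(1+o(1))N}$.*
2. *The worst local maximum has value $\big(1-(1+o(1))\tau\big)F^*$.*
3. *For each $\varepsilon>0$, all but an $e^{-\Omega(N)}$ fraction of the local maxima have value within $\varepsilon\tau F^*$ of $(1-\tau/2)F^*$.*
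4. *The largest Euclidean distance between two local maxima is $\tilde\Theta(\tau^{1/2})\sqrt d$ for $\ell_2$ and $\tilde\Theta(\tau^{1/4})\sqrt d$ for $\ell_\infty$.*

**Remark 1.** For $\ell_\infty$ attacks, the relative spread in value is the *fourth power* of the relative spread in position, up to logarithms. This is how local maxima can be far apart and still have nearly equal loss.

The first three statements follow from a formula for the whole distribution of values.

**Theorem 2 (Distribution of values).** *Let $X\sim\mathrm{Exp}(1)$ and $Y\sim\mathrm{Unif}[0,1]$ be independent. Under Assumptions 1 and 2, for each fixed $\lambda\in\mathbb R$,*

$$\log\sum_{v\in\mathcal M}e^{-\lambda(F^*-F(v))}=\sum_{l=1}^LN_l\,\mathbb E\log\big(1+e^{-\lambda\kappa\beta_l^2XY}\big)+o(N).$$

Both theorems are proved in Appendix B.

## 5 First-Order Attacks on the Landscape

By Theorem 1, any attack that reaches a local maximum is within a factor $1-(1+o(1))\tau$ of every adversary. In this sense the conjecture of Madry et al. holds in our model. We now ask whether PGD is also optimal at the scale $\tau$ on which local maxima differ.

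### 5.1 Bistability Traps PGD

A bistable neuron sustains whichever state it starts in. PGD therefore leaves almost all of them in their clean state, which is often the worse one.

**Theorem 3 (Suboptimality of PGD).** *Under Assumptions 1 and 2, for every constant $C$ and all step sizes, the iterates of Eq. (2) satisfy*

$$\max_{k\le d^C}F(v_k)\le\big(1-(\tfrac14-o(1))\tau\big)F^*.$$

The proof is in Appendix C.

### 5.2 An Optimal First-Order Attack

The better state of a bistable neuron is given by the sign of $c_j+\kappa b_j/2$. By Eq. (4), this is its pre-activation when its gate is *half open*. Averaging the gradients at two opposite points opens almost all of these gates halfway at once. We then accumulate gradients, as in dual averaging (Nesterov, 2009) and momentum attacks (Dong et al., 2018).

> **Algorithm 1: Half-gate attack**
>
> **Input:** an integer $M\ge1$.
>
> 1. Set $\bar v\leftarrow\operatorname{dir}(\nabla F(0))$.
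> 2. Set $q_0\leftarrow\frac12\big(\nabla F(M\bar v)+\nabla F(-M\bar v)\big)$.
> 3. For $k=0,\dots,M^2-1$, set $q_{k+1}\leftarrow q_k+\nabla F(\operatorname{dir}(q_k))$.
> 4. Return $\operatorname{dir}(q_{M^2})$.

The algorithm makes $M^2+3$ gradient queries. The two in Step 2 may lie outside $\mathcal V$, but the output lies in $\mathcal V$.

**Theorem 4 (Optimality of the half-gate attack).** *Under Assumptions 1 and 2, for each $\varepsilon>0$ there is an $M$, independent of $d$, such that the output $v$ of Algorithm 1 satisfies $F(v)\ge(1-\varepsilon\tau)F^*$.*

The proof is in Appendix D.

## 6 Conclusions

We determined the attack landscape of random deep ReLU networks. Its local maxima correspond, up to lower-order terms, to independent binary choices at the bistable neurons. They are therefore numerous and close in value. PGD from the clean input makes a constant fraction of these choices wrongly, while another first-order attack makes almost all of them correctly.

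The results are asymptotic, and concern random weights and a vanishing relative radius. Theorem 3 does not treat random restarts. The nearly orthogonal maxima that Madry et al. report for trained networks lie outside our regime.

## A Properties of the Clean Network

Throughout the appendices, $m:=\rho d$, so that $N=\Theta(m)$. By Assumption 2, $m=\Omega(\sqrt d)$ and $\tilde O(\rho^s)=o(1)$ for every $s>0$.

**Lemma A.1.** *The following hold with probability tending to one.*

*(a) $\|J\|,\|K\|=O(1)$. The entries of $h,b,\zeta,Jg$ are $\tilde O(1)$. Also $\|g\|^2=d+\tilde O(\sqrt d)$ and $\|g\|_*=\kappa d+\tilde O(\sqrt d)$.*

*(b) For all $\phi\ge\rho$, all neuron sets $S$ and all sets $P$ of input coordinates with $|S|,|P|\le\phi d$,*

$$\|J_SJ_S^\top-I\|,\quad\|K_{SS}\|,\quad\|J_{SP}\|=\tilde O(\sqrt\phi).$$

*(c) For a constant $C$ and all $\phi\ge C\rho$, any $\phi d$ entries of $h$, or of $g$, have squared norm at least $\phi^3d/C$.*

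*(d) There are independent standard normal variables $z_j,z_j',z_j''$ and deterministic $\nu_l=\Theta(1)$ such that, for all $j$ in layer $l$,*

$$h_j=(1+\tilde O(d^{-1/2}))z_j,\qquad b_j=\beta_lz_j'+\tilde O(d^{-1/2}),\qquad \zeta_j=\nu_lz''_j+\tilde O(d^{-1/2}).$$

*Let $\Psi(c,b,\zeta)$ be a fixed, almost everywhere continuous function of polynomial growth that vanishes unless $|c|=O(1+|b|+|\zeta|)$. Then*

$$\sum_{j\in\text{layer }l}\Psi(c_j,b_j,\zeta_j)=\frac{\rho n_l}{\sqrt{2\pi}}\int_{\mathbb R}\mathbb E\,\Psi(c,\beta_lz',\nu_lz'')\,dc+o(m).\tag{A.1}$$

*(e) Uniformly over $u$ with $\tilde O(m)$ nonzero entries and $\|u\|^2=\tilde O(m)$,*

$$R(u):=\|g+J^\top u\|_*-\|g\|_*-\langle u,J\bar v\rangle=\tfrac\kappa2\|u\|^2+\tilde O(\rho^{1/4}m).$$

*Proof.* We discard the exponentially unlikely event that a whole layer is inactive. Each $W^l$ has bounded norm, which bounds $J$ and $K$.

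**Symmetrization.** Following Hanin & Nica (2020), replace $W^l$ by $\Sigma_lW^l\Sigma_{l-1}$ and $a$ by $\Sigma_La$. Here $\Sigma_0=I$, and the other $\Sigma_l$ are independent diagonal matrices of random signs. This preserves the law of the network and makes the gates independent fair coins given the original weights. The inner signs cancel in $g$ and $J$. Thus, up to the signs of the rows of $J$, we have in law

$$g=W^\top r,\qquad J=QW,\qquad\text{with $W$ distributed as $W^1$ and independent of $(r,Q)$.}\tag{A.2}$$

Concentration in each layer gives $\|r\|^2=d+\tilde O(\sqrt d)$. So $g$ is a standard Gaussian vector times a scalar $1+\tilde O(d^{-1/2})$. This gives the norms of $g$ in (a), and $\langle x,\bar v\rangle=\tilde O(\sqrt d)$.

**Parts (a) and (d).** Put $x^l=\sigma(h^l)$, $r^l=D^lb^l$ and $t^l=D^lJ^l\bar v$, with $x^0=x$, $b^0=g$ and $t^0=\bar v$. The chain rule gives $\langle b^l,t^l\rangle=\|g\|_*$ and $\langle h^l,r^l\rangle=\langle x^l,b^l\rangle=f(x)=\tilde O(\sqrt d)$. We reveal $a$, and then make a forward, a backward and a forward pass:

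$$W^lx^{l-1}=h^l,\qquad (W^l)^\top r^l=b^{l-1},\qquad W^lt^{l-1}=J^l\bar v.\tag{A.3}$$

Each query vector is determined by earlier answers. The conditional law of the weights is therefore always the Gaussian law restricted to the linear constraints seen so far.

Let $\omega_l^2$ be the variance of the entries of $W^l$, and let $P_q^\perp$ project onto $q^\perp$. With fresh standard Gaussian vectors $z,z',z''$ in each layer,

$$\begin{aligned}h^l&=\omega_l\|x^{l-1}\|z,\\ b^{l-1}&=\frac{f(x)}{\|x^{l-1}\|^2}x^{l-1}+\omega_l\|r^l\|P^\perp_{x^{l-1}}z',\\ J^l\bar v&=\frac{\langle x^{l-1},t^{l-1}\rangle}{\|x^{l-1}\|^2}h^l+\frac{\langle b^{l-1},\hat t\rangle}{\|r^l\|^2}r^l+\omega_l\|\hat t\|P^\perp_{r^l}z'',\qquad \hat t:=P^\perp_{x^{l-1}}t^{l-1}.\end{aligned}$$

Induction along each pass gives, up to errors $\tilde O(d^{-1/2})$,

$$\omega_l\|x^{l-1}\|=1,\qquad \|r^l\|^2/d=1,\qquad \langle x^l,t^l\rangle/d=0,\qquad \omega_l\|\hat t\|=\nu_l,$$

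where $\nu_1=1$ and $\nu_{l+1}^2=\nu_l^2+\kappa^2\beta_l^2$. In the hidden layers, the projections change each entry by $\tilde O(d^{-1/2})$. This proves the coupling in (d) and the entry bounds in (a). For $Jg$, use the $\ell_2$ case, in which $\bar v$ is proportional to $g$.

For the neurons that contribute to Eq. (A.1), we have $c_j=z_j/\rho+\nu_lz_j''+\tilde O(d^{-1/2})$. The density of $z_j/\rho$ is at most $\rho/\sqrt{2\pi}$, and is asymptotic to this value on compact sets. Since $m\to\infty$, Eq. (A.1) follows from dominated convergence and Chebyshev's inequality.

**Part (b).** The blocks $J^l$, $K^{l,k}$ and $J^l(J^k)^\top$ with $k<l$ have the form $W^lA$, where $A$ has bounded norm and is independent of $W^l$. For fixed unit vectors, the associated bilinear form is Gaussian with variance $O(1/d)$. The unit vectors with at most $\phi d$ nonzero entries have a net of size $e^{\tilde O(\phi d)}$. A union bound gives $\tilde O(\sqrt\phi)$ for these blocks.

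For $J^l=W^lA$, Bernstein's inequality and the same union bound give $J^l_S(J^l_S)^\top=\omega_l^2\|A\|_F^2I+\tilde O(\sqrt\phi)$. The scalar equals $1$ for $l=1$. For $l>1$ it is $1+\tilde O(d^{-1/2})$ by induction, because half of the gates are open and each row of $J^{l-1}$ has squared norm $1$, both up to that relative error.

**Part (c).** By Chernoff bounds on a dyadic grid, only $O(td)$ entries lie in $[-t,t]$, for all $t\ge\rho$. Hence half of any $\phi d$ entries have size $\Omega(\phi)$.

**Part (e).** Put $\delta=J^\top u$. Parts (a) and (b) give

$$\|g\|^2=(1+\tilde O(\sqrt\rho))d,\qquad\|\delta\|^2=(1+\tilde O(\sqrt\rho))\|u\|^2,\qquad|\langle g,\delta\rangle|=\tilde O(\sqrt m)\|u\|.\tag{A.4}$$

By Taylor expansion, these estimates imply

$$\mathcal T(g,\delta):=\sqrt d\,\Big(\|g+\delta\|-\|g\|-\frac{\langle g,\delta\rangle}{\|g\|}\Big)=\tfrac12\|u\|^2+\tilde O(\sqrt\rho\,m).$$

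This is the claim for $\ell_2$.

For $\ell_\infty$, use Eq. (A.2), absorbing the row signs into $u$. By a union bound, $W^\top$ is an isometry up to $1+\tilde O(\sqrt\rho)$ on every subspace spanned by $r$ and $\tilde O(m)$ rows of $Q$. So $(r,Q^\top u)$ also satisfies Eq. (A.4). Given $(r,Q)$, the pairs $(g_i,\delta_i)$ are i.i.d. Gaussian, and

$$R(u)=\sum_iR_i,\qquad R_i:=|g_i+\delta_i|-|g_i|-\delta_i\operatorname{sign}(g_i).$$

The conditional mean is exactly $\kappa\,\mathcal T(r,Q^\top u)=\frac\kappa2\|u\|^2+\tilde O(\sqrt\rho\,m)$.

Moreover, $0\le R_i\le2|\delta_i|\mathbf 1[|g_i|\le|\delta_i|]$. The standard deviation of $\delta_i$ is $s=\tilde O(\sqrt\rho)$, and $g_i$ has bounded density given $\delta_i$. Therefore $\mathbb ER_i^k\le k!\,(Cs)^{k+1}$ for a constant $C$. By Bernstein's inequality, the deviation from the mean is $O(\sqrt{ds^3t}+st)$ with probability $1-2e^{-t}$.

Choose $t=\tilde O(m)$ large enough for a union bound over a $1/d$-net of the vectors $u$. The deviation is then $\tilde O(\rho^{1/4}m)$. Since $R$ is $O(\sqrt d)$-Lipschitz, the bound extends to all $u$. ∎

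## B Proofs of Theorems 1 and 2

### B.1 Proof Skeleton

Appendix B.2 studies sparse changes of the gates. Appendix B.3 shows that every local maximum solves Eq. (4) approximately, which gives the upper bounds. Appendix B.4 shows that most choices of bistable states are realized by exact local maxima. Appendix B.5 combines the two. All deterministic estimates are made on the event of Lemma A.1.

We need two definitions.

**Negligible vectors.** A vector $e$ is *negligible* if $\|e_S\|=\tilde O(\rho^{1/8}\sqrt m)$ for all $|S|\le m$. The same bound then holds whenever $|S|=\tilde O(m)$. At most $\tilde O(\rho^{1/8}m)$ entries of such a vector exceed $\rho^{1/16}$ in absolute value. We call them *exceptional*.

**Frozen networks.** A *frozen network* replaces the activation of each neuron $j$ in a set $G$ by $t\mapsto s_jt$, where $s_j\in\{0,1\}$. We require $|h_j|=\tilde O(\rho)$ whenever $s_j\ne D_j$. Its output is $\hat f$, and $\hat F(v):=(\hat f(x+\rho v)-f(x))/\rho$. The original network is the case $G=\emptyset$.

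Eq. (3) still holds, with the same $h,J,K,b,g$, and with $\psi_j=(s_j-D_j)y_j$ on $G$. At a point $v$, the vector $\psi$ is supported on

$$S(v):=\{j\in G:s_j\ne D_j\}\cup\{j\notin G:y_jh_j\le0\}.$$

We write $\phi(v):=\max(\rho,|S(v)|/d)$.

### B.2 Sparse Changes of the Gates

**Lemma B.1.** *Let $\phi\ge\rho$. Suppose $u$ is supported on a set $S$ with $|S|\le\phi d$, and $\|u\|=\tilde O(\sqrt{\phi d})$. Let $v$ maximize $\langle g+J^\top u,\cdot\rangle$ on $\mathcal V$.*

*(i) For $\ell_2$, $\|v-\bar v\|=\tilde O(\sqrt{\phi d})$. For $\ell_\infty$, $v$ and $\bar v$ differ in $\tilde O(\sqrt\phi\,d)$ coordinates. In both cases $\|J_S(v-\bar v)\|=\tilde O(\sqrt{\phi d})$.*

*(ii) If $\phi=\tilde O(\rho)$, then $J(v-\bar v)-\kappa u$ is negligible, and $\langle g,v\rangle=\|g\|_*-\frac\kappa2\|u\|^2+o(m)$.*

*Proof.* (i) For $\ell_2$, we have $\|v-\bar v\|\le2\sqrt d\,\|J^\top u\|/\|g\|$.

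For $\ell_\infty$, let $P$ be the set of $pd$ coordinates where $v\neq\bar v$. On $P$ we have $|g_i|\le|(J^\top u)_i|$. If $p$ exceeds a large multiple of $\sqrt\phi$, then Lemma A.1(b,c) gives

$$p^3d/C\le\|J_{SP}\|^2\|u\|^2=\tilde O(p\phi d).$$

Hence $p=\tilde O(\sqrt\phi)$. It follows that $\|J_S(v-\bar v)\|\le2\|J_{SP}\|\sqrt{pd}=\tilde O(\sqrt{\phi d})$.

(ii) The function $R$ is convex, and $J(v-\bar v)$ is a subgradient at $u$. Let $e$ have at most $m$ nonzero entries and norm $\rho^{1/8}\sqrt m$. By Lemma A.1(e),

$$\langle J(v-\bar v),e\rangle\le R(u+e)-R(u)=\kappa\langle u,e\rangle+\tilde O(\rho^{1/4}m).$$

Maximizing over $e$ proves negligibility. The last claim follows from $\langle g,v\rangle=\|g\|_*+R(u)-\langle u,J(v-\bar v)\rangle$. ∎

**Lemma B.2.** *Consider a frozen network and a point $v\in\mathbb R^d$, and write $S=S(v)$ and $\phi=\phi(v)$.*

*(i) Let $w$ be supported on $S$. The gradient of $\langle w,y(\cdot)\rangle$, computed with any gates that equal $D$ outside $S$, is $J^\top u$. Here $u$ is supported on $S$ and $\|u-w\|=\tilde O(\sqrt\phi)\|w\|$.*

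*(ii) If $\|J_Sv\|=\tilde O(\sqrt{\phi d})$, then $\phi=\tilde O(\rho)$, $\|\psi\|=\tilde O(\sqrt m)$, and $K\psi$ is negligible.*

*Proof.* (i) Let $E$ be the diagonal matrix of the gates minus $D$. By Eq. (3), the Jacobian of $y$ is $(I-KE)^{-1}J$. So $u=w+\sum_{k=1}^{L-1}(EK^\top)^kw$, and Lemma A.1(b) applies.

(ii) Put $t=y-h/\rho=Jv+K\psi$. On $S\setminus G$, both $|\psi_j|$ and $|h_j|/\rho$ are at most $|t_j|$. On $S\cap G$, both are at most $|t_j|+\tilde O(1)$. Since $K$ is bounded and strictly block-triangular, induction over the layers gives

$$\|t_S\|,\quad\|\psi\|,\quad\|h_S\|/\rho=\tilde O(\sqrt{\phi d}).$$

If $\phi\ge C\rho$, Lemma A.1(c) now gives $\phi^3/\rho^2=\tilde O(\phi)$. Thus $\phi=\tilde O(\rho)$. Lemma A.1(b) then shows that $K\psi$ is negligible. ∎

### B.3 Structure of Every Local Maximum

Define $U_j(\theta):=b_jc_j\theta+\frac\kappa2b_j^2\theta^2$.

**Lemma B.3.** *Let $v$ be a local maximum of $\hat F$ on $\mathcal V$. There is a vector $\theta$ with entries in $[0,1]$ such that:*

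- *$\theta_j=s_j$ for $j\in G$;*
- *$\theta_j=\mathbf 1[y_j>0]$ for $j\notin G$, unless $y_j=0$ and $b_j<0$;*
- *$y-c-\kappa b\theta$ is negligible.*

*Moreover, Lemma B.1(i) applies to $v$ with $\phi=\tilde O(\rho)$, and*

$$\hat F(v)=\|g\|_*+\sum_j\big(U_j(\theta_j)-U_j(D_j)\big)+o(m).\tag{B.1}$$

*All bounds are uniform in $v$.*

*Proof.* Consider the sum $\langle b,\psi(v')\rangle$ in Eq. (3). For each $j\notin G$ with $b_j>0$, replace $\sigma(y_j(v'))$ in this sum by $\mathbf 1[y_j(v)>0]\,y_j(v')$. Leave the map $y(\cdot)$ unchanged. The resulting piecewise affine function is at most $\hat F$, with equality at $v$. So $v$ is a local maximum of it too.

By the nonsmooth first-order condition (Clarke, 1983, Chapter 2), some convex combination of its gradients on the pieces adjacent to $v$ lies in the normal cone of $\mathcal V$ at $v$. By Lemma B.2(i), this combination equals $g+J^\top u$, where $u$ is supported on $S=S(v)$ and

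$$\|u-w\|=\tilde O(\phi\sqrt d),\qquad w:=b(\theta-D),\qquad\phi:=\phi(v).$$

Here $\theta$ is the corresponding average of gates, and it has the first two properties.

Thus $v$ maximizes $\langle g+J^\top u,\cdot\rangle$, and $\|u\|=\tilde O(\sqrt{\phi d})$. The entries of $J\bar v$ are $\tilde O(1)$, so Lemma B.1(i) gives $\|J_Sv\|=\tilde O(\sqrt{\phi d})$. Lemma B.2(ii) gives $\phi=\tilde O(\rho)$. By Lemma B.1(ii), up to negligible vectors,

$$y=h/\rho+J\bar v+\kappa w=c+\kappa b\theta.$$

Finally, $\langle b,\psi\rangle=\langle w,y\rangle$, so

$$\hat F(v)=\|g\|_*-\tfrac\kappa2\|w\|^2+\langle w,c+\kappa b\theta\rangle+o(m).$$

This rearranges to Eq. (B.1). ∎

Define the reference gates and the reference value by

$$\theta^*_j:=\begin{cases}\mathbf 1[c_j+\kappa b_j/2>0]&(b_j>0),\\ \min\{1,\max\{0,c_j/(\kappa|b_j|)\}\}&(b_j<0),\end{cases}\qquad F^\circ:=\|g\|_*+\sum_j\big(U_j(\theta_j^*)-U_j(D_j)\big).$$

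For $b_j>0$, the gate $\theta_j^*$ maximizes $U_j$ on $\{0,1\}$. For $j\in\mathcal B$, the other gate loses $\Delta_j$. Only neurons with $|h_j|=\tilde O(\rho)$ have $\theta_j^*\ne D_j$, so $F^\circ=(\kappa+o(1))d$.

Set $\gamma=1/\log d$. Call $j$ *borderline* if $|c_j|\le\gamma$ or $|c_j+\kappa b_j|\le\gamma$. Applying Eq. (A.1) with arbitrarily small fixed thresholds gives

$$\sum_{j\text{ borderline}}(1+b_j^2)=o(m).\tag{B.2}$$

**Lemma B.4.** *Uniformly over $v\in\mathcal M$,*

$$F(v)=F^\circ-\sum_{j\in\mathcal B:\ \mathbf 1[y_j>0]\ne\theta_j^*}\Delta_j+o(m).\tag{B.3}$$

*Each pattern $(\mathbf 1[y_j>0])_{j\in\mathcal B}$ is shared by at most $e^{o(m)}$ elements of $\mathcal M$.*

*Proof.* Let $e=y-c-\kappa b\theta$ be as in Lemma B.3. Suppose $j$ is neither bistable, borderline, nor exceptional for $e$. There are two cases.

- If $c_j$ and $c_j+\kappa b_j$ have the same sign, then $y_j$ has that sign and $\theta_j=\theta_j^*$.
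- Otherwise $c_j>\gamma$ and $c_j+\kappa b_j<-\gamma$. Both $y_j>0$ and $y_j<0$ are contradictory, so $y_j=0$. Then $U_j(\theta_j)-U_j(\theta_j^*)=e_j^2/(2\kappa)$. There are $O(m)$ such neurons, so they contribute $o(m)$ in total.

Any neuron with $\theta_j\ne\theta_j^*$ has $|c_j|\le\kappa|b_j|+|e_j|$, and therefore

$$|U_j(\theta_j)-U_j(\theta_j^*)|\le2b_j^2+|b_je_j|.$$

By Eq. (B.2) and negligibility, the borderline and exceptional neurons also contribute $o(m)$. Eq. (B.1) now gives Eq. (B.3).

In both cases above, the sign of $y_j$ is determined by the clean network. For a bistable neuron that is neither borderline nor exceptional, it is determined by the pattern. The borderline neurons have $3^{o(m)}$ possible signs. The positions and signs of the exceptional neurons have $d^{\tilde O(\rho^{1/8}m)}=e^{o(m)}$ possibilities. ∎

### B.4 Constructing Exact Local Maxima

Let $\mathcal D=(h,b,g,J\bar v)$ be the data revealed in Eq. (A.3). Consider a frozen network whose $(G,s)$ is chosen from $\mathcal D$ and independent randomness. A *class* is a maximal subset $A\subseteq G$ on which the layer, $D_j$ and $s_j$ are constant. Put $\mathcal Z_A:=\operatorname{span}(h_A,b_A,\zeta_A)$.

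**Lemma B.5.** *Let $v$ be a measurable function of $(\mathcal D,G,s)$ and of the values and gradients of $\hat F$. Suppose every unit vector in $\mathcal Z_A$ has entries at most $\epsilon\le1/3$ in absolute value. Given $(\mathcal D,G,s)$, with probability $1-e^{-\Omega(\log^2d)}$,*

$$\|y_A(v)-\xi\|_\infty\le2\epsilon\log d\cdot\|y_A(v)-\xi\|\qquad\text{for all }\xi\in\mathcal Z_A.$$

*Proof.* Let $A$ lie in layer $l$. Let $O$ be an orthogonal matrix that acts only on the coordinates in $A$ and fixes $\mathcal Z_A$ pointwise. Replace $W^l$ by $OW^l$ and $W^{l+1}$ by $W^{l+1}O^\top$, where $W^{L+1}:=a^\top$.

Since $D$ is constant on $A$, the matrix $O$ fixes $h^l,b^l,J^l\bar v,x^l,r^l$ and $t^l$. The replacement is thus an orthogonal map of the weights that preserves all constraints in Eq. (A.3). So it preserves their conditional law.

The frozen activation is multiplication by a single scalar on $A$, and hence commutes with $O$. Therefore $\hat F$, its gradients and $v$ are unchanged, while $y_A(v)$ becomes $Oy_A(v)$.

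It follows that the component of $y_A(v)$ orthogonal to $\mathcal Z_A$ has a uniformly random direction. The hypothesis forces $|A|\ge\epsilon^{-2}$. With the stated probability, the entries of this component are thus at most $\epsilon\log d$ times its norm. The hypothesis itself bounds the component of $y_A(v)-\xi$ in $\mathcal Z_A$. ∎

**Lemma B.6.** *Let $G$ be the set of bistable neurons that are not borderline. Draw the bits $(s_j)_{j\in G}$ independently, with probabilities in $[\gamma,1-\gamma]$ that depend only on $\mathcal D$. With probability tending to one, $F$ has a local maximum with $\mathbf 1[y_j>0]=s_j$ for every $j\in G$.*

*Proof.* On $G$, the vectors $\chi_j=(h_j/\rho,b_j,\zeta_j)\in\mathbb R^3$ have norm $\tilde O(1)$. In particular, $(G,s)$ defines a frozen network. Let $v$ be the lexicographically first global maximizer of $\hat F$. By Lemma B.3,

$$\|(y-c-\kappa bs)_G\|=\tilde O(\rho^{1/8}\sqrt m).$$

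Fix a layer and a value of $D_j$. Bistability and the prescribed sign of $h_j/\rho=c_j-\zeta_j$ define a nonempty open set of triples $(c,b,\zeta)$. By Eq. (A.1), the sum of $\chi_j\chi_j^\top$ over the corresponding neurons of $G$ is at least $\Omega(m)I$. By Chebyshev's inequality, each value of $s_j$ retains at least $\Omega(\gamma m)I$ of this sum.

Every class therefore satisfies the hypothesis of Lemma B.5 with $\epsilon=\tilde O(m^{-1/2})$. Also $(c+\kappa bs)_A\in\mathcal Z_A$. Hence

$$\|(y-c-\kappa bs)_G\|_\infty=\tilde O(\rho^{1/8})<\gamma.$$

On $G$ we have $c_j<-\gamma$ and $c_j+\kappa b_j>\gamma$. So $y_j<0$ when $s_j=0$, and $y_j>0$ when $s_j=1$. These strict inequalities persist near $v$. By induction over the layers, the frozen and original networks agree near $v$. Thus $v$ is a local maximum of $F$. ∎

### B.5 Completing the Proofs

**The bistable neurons.** By Eq. (A.1), the pairs $(c_j,b_j)$ in layer $l$ have intensity $\frac{\rho n_l}{\sqrt{2\pi}}\,dc\otimes\mathcal N(0,\beta_l^2)$. The region $-\kappa b<c<0$ has mass $\kappa\rho n_l\beta_l/(2\pi)=N_l$. After normalizing on this region, $X=b^2/(2\beta_l^2)$ is exponential, and $Y=|1+2c/(\kappa b)|$ is uniform and independent of $X$. Since $\Delta=\kappa\beta_l^2XY$,

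$$\begin{aligned}\sum_{j\in\mathcal B}\Delta_j&=\kappa d\tau+o(m),\\ \sum_{j\in\mathcal B}\log(1+e^{-\lambda\Delta_j})&=\Lambda(\lambda)+o(m),\qquad\Lambda(\lambda):=\sum_lN_l\,\mathbb E\log\big(1+e^{-\lambda\kappa\beta_l^2XY}\big).\end{aligned}\tag{B.4}$$

*Proof of Theorem 2.* Let $Z(\lambda)=\sum_{v\in\mathcal M}e^{-\lambda(F^\circ-F(v))}$. Lemma B.4 gives $\log Z(\lambda)\le\Lambda(\lambda)+o(m)$.

For the lower bound, put $\Delta_j'=\min(\Delta_j,\sqrt{\log\log d})$. Eq. (A.1) gives $\sum_{\mathcal B}(\Delta_j-\Delta'_j)=o(m)$. Apply Lemma B.6 to the product law

$$\mu(s)=\prod_{j\in G}\frac{e^{-\lambda\Delta_j'\mathbf 1[s_j\ne\theta_j^*]}}{1+e^{-\lambda\Delta_j'}}.$$

By Markov's inequality, with probability tending to one over the weights, the patterns realized by local maxima have $\mu$-mass at least $1/2$. If $v$ realizes $s$, then Eqs. (B.2)–(B.4) give

$$e^{-\lambda(F^\circ-F(v))}=\mu(s)\,e^{\Lambda(\lambda)+o(m)}.$$

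Summing over the realized patterns yields $\log Z(\lambda)=\Lambda(\lambda)+o(m)$.

It remains to replace $F^\circ$ by $F^*$. Eq. (B.3) gives $F^*\le F^\circ+o(m)$. For $\lambda>0$,

$$-o(m)\le\log Z(\lambda)\le\log Z(0)-\lambda(F^\circ-F^*).$$

Since $\log Z(0)=O(m)$ and $\lambda$ is arbitrary, $F^*=F^\circ+o(m)$. ∎

*Proof of Theorem 1.* We have just shown that $F^*=(\kappa+o(1))d$. Statement 1 is Theorem 2 with $\lambda=0$.

For Statement 2, let $\Gamma=F^*-\min_{\mathcal M}F$. Eqs. (B.3) and (B.4) give $\Gamma\le\kappa d\tau+o(m)$. For every $\lambda>0$,

$$\lambda\kappa d\tau\le\Lambda(-\lambda)\le\log|\mathcal M|+\lambda\Gamma+o(m).$$

Taking $\lambda$ large gives $\Gamma=\kappa d\tau+o(m)$.

For Statement 3, note that $\Lambda'(0)=-\kappa d\tau/2$ and $\Lambda''=O(m)$. The claim follows from the Chernoff bound, with small fixed $\lambda$ of each sign.

For Statement 4, the upper bounds follow from Lemmas B.3 and B.1(i). For the lower bounds, apply Lemma B.6 to two independent uniform patterns, obtaining local maxima $v$ and $v'$. Their pre-activations on $G$ differ by $\Omega(\sqrt m)$ in norm. Since $K\psi$ is negligible, $\|J_G(v-v')\|=\Omega(\sqrt m)$.

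For $\ell_2$, this gives $\|v-v'\|=\Omega(\sqrt{\rho d})$. For $\ell_\infty$, the vector $v-v'$ is supported on a set $P$ of size $\tilde O(\sqrt\rho\,d)$, so $\|J_{GP}\|=\tilde O(\rho^{1/4})$. Thus $\|v-v'\|\ge\rho^{1/4}\sqrt d/\tilde O(1)$. Since $\tau=\Theta(\rho)$, the statement follows. ∎

## C Proof of Theorem 3

Let $G$ consist of the neurons for which $h_j/\rho$ and $h_j/\rho+(J\bar v)_j$ have the same sign and both exceed $\gamma$ in absolute value. Freeze them at $s_j=D_j$. The complement $S$ of $G$ has size $\tilde O(m)$. We first analyze PGD on this frozen network.

**Step 1: The iterates stay near a segment.** Let $|\cdot|$ denote the Euclidean norm for $\ell_2$ attacks and the $\ell_1$ norm for $\ell_\infty$ attacks. By Lemmas B.2(i) and B.1(i), at every point,

$$|\operatorname{dir}(\nabla\hat F)-\bar v|\le\epsilon,$$

where $\epsilon=\tilde O(\sqrt m)$ for $\ell_2$ and $\epsilon=\tilde O(\sqrt\rho\,d)$ for $\ell_\infty$.

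For $\lambda\ge1$, the projection satisfies

$$|\Pi_{\mathcal V}(z)-\bar v|\le\frac2{1+\lambda}|z-\lambda\bar v|.\tag{C.1}$$

To see this for a Euclidean ball, put $z'=\Pi_{\mathcal V}(z)$. The inequalities $\langle z-z',z'-\bar v\rangle\ge0$ and $\langle\bar v,\bar v-z'\rangle\ge\frac12\|z'-\bar v\|^2$ give

$$\langle z-\lambda\bar v,z'-\bar v\rangle\ge\tfrac{1+\lambda}2\|z'-\bar v\|^2.$$

For the cube, apply the same argument to each coordinate.

Put $\alpha_k=\min(1,\sum_{i<k}\eta_i)$. Induction gives $|v_k-\alpha_k\bar v|\le2\alpha_k\epsilon$. The inductive step uses non-expansiveness when $\alpha_k+\eta_k\le1$, and Eq. (C.1) with $\lambda=\alpha_k+\eta_k$ otherwise. In both threat models, therefore,

$$\|v_k-\alpha_k\bar v\|=\tilde O(\rho^{1/4}\sqrt d)\qquad\text{for all }k.$$

**Step 2: The frozen neurons never switch.** As in Lemma B.2(ii), induction over the layers gives $\|\psi\|=O(\|J_Sv_k\|)=\tilde O(\rho^{1/4}\sqrt d)$. Hence

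$$\|y(v_k)-h/\rho-\alpha_kJ\bar v\|=\tilde O(\rho^{1/4}\sqrt d).$$

Each class $A$ contains all but $\tilde O(m)$ of the neurons in its layer with a given clean gate. By Lemma A.1(d), the Gram matrix of $h_A,b_A,\zeta_A$ is at least $\Omega(d)I$. So unit vectors in $\mathcal Z_A$ have entries $\tilde O(d^{-1/2})$. Lemma B.5 and a union bound over $k\le d^C$ give

$$|y_j(v_k)-h_j/\rho-\alpha_k(J\bar v)_j|=\tilde O(\rho^{1/4})<\gamma\qquad(j\in G).$$

Every frozen neuron thus keeps its clean sign at every iterate. Consequently, PGD on $F$ and PGD on $\hat F$ have the same iterates and values.

**Step 3: The loss in value.** Fix an iterate $v$. Put $\theta_j=\mathbf 1[y_j>0]$ if $b_j>0$, and $\theta_j=\theta_j^*$ otherwise. Then $w=b(\theta-D)$ has $\tilde O(m)$ nonzero entries, and $\langle b,\psi\rangle\le\langle w,y\rangle$. By the definition of $R$,

$$\langle g,v\rangle\le\|g\|_*+R(w)-\langle w,J(v-\bar v)\rangle.$$

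Lemma A.1(b) gives $|\langle w,K\psi\rangle|=\tilde O(\rho^{1/4}m)$. Combining these with Eq. (3) and Lemma A.1(e),

$$F(v)\le\|g\|_*+\tfrac\kappa2\|w\|^2+\langle w,c+\kappa Db\rangle+o(m)=F^\circ+\sum_j\big(U_j(\theta_j)-U_j(\theta_j^*)\big)+o(m).$$

Every term of the last sum is nonpositive.

Consider the neurons with $-\kappa b_j/2<c_j<-\gamma$ and $\zeta_j>0$. They have $h_j/\rho=c_j-\zeta_j<-\gamma$, so $D_j=0$ and $h_j/\rho+(J\bar v)_j=c_j$. They therefore lie in $G$ and have $\theta_j=0$, while $\theta_j^*=1$. Each of them loses $\Delta_j$.

By Eq. (A.1), the conditions on $c_j$ and on $\zeta_j$ each retain half of $\sum_{\mathcal B}\Delta_j$. The total loss is $\frac14\kappa d\tau+o(m)$. Since $F^\circ=F^*+o(m)$, the theorem follows. ∎

## D Proof of Theorem 4

Fix $M$, and put $T=M^2$ and $v_k=\operatorname{dir}(q_k)$. Let $\theta^0$ be the average of the gate vectors at $\pm M\bar v$, and let

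$$\theta^k:=\frac1{k+1}\Big(\theta^0+\sum_{i<k}\mathbf 1[y(v_i)>0]\Big).$$

**Step 1: Reduction to single neurons.** By Lemma B.2, $y(\pm M\bar v)$ equals $h/\rho\pm MJ\bar v$ up to a negligible vector. We claim that, for all $k\le T$,

$$\frac{q_k}{k+1}=g+J^\top u_k,\qquad\|u_k-b(\theta^k-D)\|=\tilde O(\sqrt{\rho m}),$$

where $u_k$ and $\theta^k-D$ have $\tilde O(m)$ nonzero entries.

For $k=0$, this is Lemma B.2. Given the claim for $k$, Lemma B.1(ii) verifies the hypothesis of Lemma B.2(ii) at $v_k$. Hence $y(v_k)-c-\kappa b\theta^k$ is negligible, and Lemma B.2(i) gives the claim for $k+1$.

The same lemmas and Eq. (3) give

$$F(v_T)=\|g\|_*+\sum_j\big(V_j(\theta_j^T)-U_j(D_j)\big)+o(m),\qquad V_j(\theta):=b_j\sigma(c_j+\kappa b_j\theta)-\tfrac\kappa2b_j^2\theta^2.$$

The function $V_j$ is $2b_j^2$-Lipschitz on $[0,1]$, and $V_j(\theta_j^*)=U_j(\theta_j^*)$. Therefore

$$F^*-F(v_T)\le2\sum_jb_j^2\,|\theta_j^T-\theta_j^*|+o(m).\tag{D.1}$$

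**Step 2: Removing a few neurons.** Remove the neurons that are exceptional for one of the $T+3$ negligible vectors above. Also remove those for which one of $h_j/\rho\pm M(J\bar v)_j$ or $c_j+\kappa b_j\theta$ lies within $\rho^{1/16}$ of zero. Here $\theta$ ranges over the finitely many possible values of $\theta_j^k$.

By negligibility and Eq. (A.1), the removed neurons contribute $o(m)$ to Eq. (D.1). For every remaining neuron, the gate at $v_k$ is exactly $\mathbf 1[c_j+\kappa b_j\theta_j^k>0]$. Moreover, $\theta^0_j=1/2$ if $|h_j|/\rho<M|(J\bar v)_j|$, and $\theta_j^0=D_j$ otherwise.

**Step 3: The remaining neurons.** There are four cases.

- If $c_j$ and $c_j+\kappa b_j$ have the same sign, then the gate at every $v_k$ equals $\theta_j^*$.
- If $c_j>0>c_j+\kappa b_j$, then the gate at $v_k$ is open exactly when $\theta_j^k<\theta_j^*$. Induction gives $(k+1)|\theta_j^k-\theta_j^*|\le1$.
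- If $j$ is bistable and $\theta_j^0=1/2$, then the gate at $v_0$ equals $\theta_j^*$ by definition. Since $b_j>0$, all later gates equal $\theta_j^*$ as well.
- The other bistable neurons satisfy $|c_j-\zeta_j|\ge M|\zeta_j+\kappa b_jD_j|$. By Eq. (A.1) and dominated convergence, their total $b_j^2$ is at most $(\epsilon_M+o(1))m$, where $\epsilon_M\to0$ as $M\to\infty$.

In the first three cases, $|\theta_j^T-\theta_j^*|\le1/T$. This difference vanishes unless $|h_j|/\rho\le M(|\zeta_j|+|b_j|)$. By Eq. (A.1), the neurons satisfying this condition have total $b_j^2$ of order $Mm$.

Eq. (D.1) now gives

$$F^*-F(v_T)\le\big(O(1/M)+2\epsilon_M+o(1)\big)m.$$

Since $\tau F^*=\Theta(m)$, a sufficiently large constant $M$ proves the theorem. ∎
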